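\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[parfill]{parskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\IC}{\mathbb{C}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Coded Aperture Ptychography: Rigidity and a Short Proof of Uniqueness}
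\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short, self-contained proof is given of almost sure uniqueness in ptychography
with a random mask. Differentiation with respect to the mask entries is used twice:
to prove that the $z$-transform of the masked object is irreducible, and to replace
the case analysis of shifts and twin images by one identity.

The uniqueness theorem of Chen and Fannjiang is false as stated for certain objects
with zero pixels. Its conclusion is proved here for exactly those objects for which
it is true. They are characterized by a finite condition on the moduli, called
rigidity. Under the original two-pixel overlap condition, every object without
zeros in one of the two windows is rigid.
\end{abstract}

\maketitle

\section{Introduction}

In ptychography a localized probe is moved across a specimen and a far-field
intensity is recorded at each position. The lost phases are to be recovered from
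the overlap of neighboring positions, an idea that goes back to Hoppe \cite{Hoppe}.

How much overlap is needed? According to the theorem of Chen and Fannjiang
\cite[Theorem 2.3]{CF}, if the probe is a random mask, then two nonzero object pixels
in the overlap of two windows give uniqueness with probability one (see also
\cite[Section 3]{FS}). Their proof has three layers: Hayes' description of the arrays
with a given Fourier magnitude \cite{Hayes}, Fannjiang's almost sure irreducibility
theorem \cite{F}, and an analysis of four combinations of shifts and twin images.

The purpose of this note is to replace all three layers by one short argument.
The theorem cannot be proved word for word, because it has exceptions. One is contained
in later work of the same authors \cite[Example 4.2]{FC}, and another, of a different
kind, is given in Appendix \ref{sec:ex}. Our argument finds all the exceptions
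and proves uniqueness for every other object.

We begin with the measurement model.

\subsection{Coded diffraction patterns}

Let $\cM^0=\{0,\dots,m\}^2$ be the initial window and let
\[
\mu^0(\bn)=|\mu^0(\bn)|e^{\im\phi(\bn)},\qquad \bn\in\cM^0,
\]
be the mask. The moduli are fixed and nonzero (equal to $1$ for a \emph{phase mask}),
and the phases $\phi(\bn)$ are independent, continuous random variables.
All arrays are extended by zero to $\IZ^2$. For $\bs\in\IZ^2$ put
$\cM^\bs=\cM^0+\bs$ and $\mu^\bs(\bn)=\mu^0(\bn-\bs)$. The object $f$ is a fixed finite
complex array. Its restriction to $\cM^\bs$ is the \emph{part} $f^\bs$, and the
pixelwise product $\psi^\bs=\mu^\bs f$ is the masked part.

We work in the ring $R=\IC[z_1^{\pm1},z_2^{\pm1}]$, a unique factorization domain whose
units are the monomials $c\,\bz^\bn$, $c\neq0$. The $z$-transform of $\psi^\bs$ and its
conjugate are
\[
F=\sum_\bn\psi^\bs(\bn)\,\bz^{\bn},\qquad
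F^*=\sum_\bn\overline{\psi^\bs(\bn)}\,\bz^{-\bn}.
\]
The oversampled diffraction pattern at position $\bs$ consists of the values of
$|F|^2=FF^*$ at the pairs of $(2m+1)$-th roots of unity. The exponents of $FF^*$ lie in
$[-m,m]^2$, so by discrete Fourier inversion the pattern is equivalent to $FF^*\in R$.

In two-part ptychography we fix $\bt\ne0$ and consider arrays on $\cM^0\cup\cM^\bt$.
The data are the patterns at $0$ and $\bt$. With $\cO=\cM^0\cap\cM^\bt$, the overlap
condition of \cite{CF} reads
\begin{equation}\label{overlap}
|\cO\cap\supp(f)|\ge2.
\end{equation}
A \emph{line object} is an array whose support lies on a line. We assume throughout
that \emph{neither $f^0$ nor $f^\bt$ is a line object}. This is the form in which the
non-line hypothesis is used in \cite{CF}, where irreducibility is invoked in each window,
and in which it is spelled out in \cite[Theorem 3.1]{FC}.

\subsection{Rigid objects}\label{sec:rigid}

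A \emph{motion} of $\IZ^2$ is a shift $\sigma(\bn)=\bp+\bn$ or an inversion
$\sigma(\bn)=\bp-\bn$, where $\bp\in\IZ^2$. It acts on arrays by
\[
T_\sigma\psi=\psi\circ\sigma\quad\text{(shift)},\qquad
T_\sigma\psi=\overline{\psi\circ\sigma}\quad\text{(inversion)},
\]
and this action does not change the Fourier magnitude. Uniqueness is therefore in danger
if the two masked parts can be moved within their windows so that they still fit together.

Call a pair of motions $(\sigma_0,\sigma_\bt)$ \emph{admissible} if there is an array
$h\ge0$ on $\cM^0\cup\cM^\bt$ such that
\begin{itemize}
\item[(A1)] $|\mu^\bs|\,h=|\psi^\bs|\circ\sigma_\bs$ on $\IZ^2$, for $\bs=0,\bt$;
\item[(A2)] $\sigma_0$ and $\sigma_\bt$ map each two-point subset of $\cO\cap\supp(h)$
onto itself.
\end{itemize}
We say that $f$ is \emph{rigid} if the only admissible pair is
$(\mathrm{id},\mathrm{id})$. This condition involves finitely many motions and the
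moduli $|f|$, $|\mu^0|$. No phase enters into it.

Condition (A2) is very restrictive. A motion preserving a two-point set is either the
identity or the inversion that exchanges the two points. Consequently,
\begin{equation}\label{three}
\text{if (A2) holds and }|\cO\cap\supp(h)|\ge3,\text{ then }
\sigma_0=\sigma_\bt=\mathrm{id}.
\end{equation}
So $f$ is rigid whenever every shifted or inverted copy of $\supp(f^0)$ inside $\cM^0$
has at least three points in $\cO$.

In particular, \emph{if one part has no zero in its window, then \eqref{overlap} implies
rigidity}. Indeed, (A1) then gives $\cO\subseteq\supp(h)$, and \eqref{three} applies
unless $|\cO|=2$. In that case $\cO$ lies along a side of each window. The inversion
exchanging its two points sends every point of the window off that side out of the window,
so it satisfies (A1) only for a line object.

\subsection{Main contributions}

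The main result (Theorem \ref{thm:u}) is that, under \eqref{overlap}, a rigid object is
almost surely determined up to a global phase, and any other object is almost surely not.
Thus rigidity is the weakest hypothesis whose addition makes \cite[Theorem 2.3]{CF} true.
The multi-part version is Corollary \ref{cor:u}.

Probability is used only to see that the mask entries are algebraically independent,
which lets us differentiate with respect to them. The product rule then gives
irreducibility (Proposition \ref{prop:irr}), and a logarithmic derivative handles all
shifts and twin images at once (Proposition \ref{prop:pair}). We quote only two textbook
facts: unique factorization in $R$, and the extension of derivations in characteristic zero.

The overall plan, to solve each window up to a motion and then compare on the overlap, is
that of \cite{CF}. The irreducibility statement is due to Fannjiang \cite[Theorem 2]{F},
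whose proof draws on algebraic geometry. For general coefficients it also follows from
Bertini's theorems; see Yu \cite[Theorem 3]{Yu}. Our proof uses neither result, but it
borrows two classical ideas: differentiation with respect to the parameters of a linear
system, as in Bertini's work (see \cite[Section 3]{Kleiman}), and the additivity of Newton
polygons \cite{Ostrowski}. Proposition \ref{prop:one} is the standard argument of
\cite{Hayes}, and the use of two pixels to remove an unknown phase factor occurs in
\cite[Theorem 3]{F}.

In comparison, Fannjiang and Chen \cite{FC} study the harder problem of an unknown mask.
They exclude shifts by assuming that a part has tight support, and they state a probability
bound that depends on the size of the overlap. Example \ref{ex:twin} shows that tight
support and \eqref{overlap} together do not give uniqueness.

\section{Uniqueness of solution}\label{sec:u}

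Let $K\subset\IC$ be the countable field generated by the values of $f$, $\bar f$ and
$|\mu^0|$. With probability one the entries $\mu^0(\bk)$, $\bk\in\cM^0$, are algebraically
independent over $K$: reveal them one at a time, and note that each has only to avoid the
countably many numbers that are algebraic over $K$ and the earlier entries.
\emph{We fix such a mask for the rest of this section.}

A derivation is an additive map obeying the product rule. In characteristic zero, a
derivation of a field extends to a derivation of any larger field
\cite[Chapter VIII, \S5]{Lang}. Hence the partial derivatives $\partial/\partial\mu^0(\bk)$
of the rational function field $K(\mu^0)$ extend to derivations $\partial_\bk:\IC\to\IC$.

\subsection{One diffraction pattern}

For $P\in R$ let $\supp(P)$ be the set of its exponents, and for $\xi\in\IR^2$ let
\[
\deg_\xi P=\max\{\xi\cdot\bn:\bn\in\supp(P)\},\qquad \deg_\xi0=-\infty.
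\]
Since $R$ has no zero divisors, $\deg_\xi$ is additive on products.

\begin{prop}\label{prop:irr}
If $f^\bs$ is not a line object, then the $z$-transform $F$ of $\psi^\bs$ is irreducible
in $R$.
\end{prop}

\begin{proof}
Suppose that $F=AB$, where neither factor is a monomial. Take $\eta=(1,\sqrt2)$, so that
$\bn\mapsto\eta\cdot\bn$ is injective on $\IZ^2$. Let $\bu$ and $\bv$ minimize and maximize
it on $\supp(F)$, and choose $\bw\in\supp(F)$ off the line through $\bu$ and $\bv$.
The width $\deg_\eta+\deg_{-\eta}$ is additive and is positive for $B$, so the width of
$A$ is less than $\eta\cdot(\bv-\bu)$. Hence
\begin{equation}\label{disjoint}
(\supp(A)-\bu)\cap(\supp(A)-\bv)=\emptyset.
\end{equation}

For $\bn\in\supp(F)$, let the derivation $D_\bn=f(\bn)^{-1}\partial_{\bn-\bs}$ act on $R$
coefficient by coefficient. Then $\supp(D_\bn A)\subseteq\supp(A)$ and
\begin{equation}\label{leibniz}
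\bz^\bn=D_\bn F=B\,D_\bn A+A\,D_\bn B .
\end{equation}
Thus $\bz^{-\bn}D_\bn A$ is an inverse of $B$ modulo $A$. Inverses are unique, so
\[
Q_{\bn\bk}:=\frac{\bz^{-\bn}D_\bn A-\bz^{-\bk}D_\bk A}{A}\in R,
\qquad \bn,\bk\in\supp(F).
\]
For every $\xi$ we have $\deg_\xi Q_{\bn\bk}\le\max(-\xi\cdot\bn,-\xi\cdot\bk)$, which means
that $Q_{\bn\bk}$ is supported on the segment $[-\bn,-\bk]$.

Now $Q_{\bu\bv}=Q_{\bu\bw}+Q_{\bw\bv}$, and a side of a triangle meets the other two sides
only at its endpoints. Therefore $Q_{\bu\bv}=\alpha\bz^{-\bu}-\beta\bz^{-\bv}$ for some
$\alpha,\beta\in\IC$, that is,
\[
\bz^{-\bu}(D_\bu A-\alpha A)=\bz^{-\bv}(D_\bv A-\beta A).
\]
By \eqref{disjoint} both sides vanish. So $D_\bu A=\alpha A$, and \eqref{leibniz} shows that
$A$ divides $\bz^\bu$. Then $A$ is a monomial, a contradiction.
\end{proof}

\begin{prop}\label{prop:one}
If $f^\bs$ is not a line object and $g$ has the same pattern as $f$ at $\bs$, then
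\begin{equation}\label{local}
\mu^\bs g=\alpha_\bs\,T_{\sigma_\bs}\psi^\bs
\end{equation}
for some motion $\sigma_\bs$ and some $\alpha_\bs\in\IC$ with $|\alpha_\bs|=1$.
\end{prop}

\begin{proof}
The $z$-transform $G$ of $\mu^\bs g$ satisfies $GG^*=FF^*$. Since $F$ is prime, $G=HF$ or
$G^*=HF$ for some $H\in R$. In both cases $HH^*=1$, so $H$ is a monomial with a
coefficient of modulus one. The first case gives a shift and the second an inversion.
\end{proof}

\subsection{Overlapping diffraction patterns}

We collect the logarithmic derivatives of a number $x\in\IC\setminus\{0\}$ in the polynomial
\[
L(x)=\sum_{\bk\in\cM^0}\mu^0(\bk)\,\frac{\partial_\bk x}{x}\,\bz^\bk\in R.
\]
Then $L(xy)=L(x)+L(y)$, and $L$ vanishes on $K\setminus\{0\}$. Since $f(\bn)$ and
$|\psi^\bs(\bn)|^2$ belong to $K$,
\begin{equation}\label{L}
L\big(\mu^\bs(\bn)\big)=\bz^{\bn-\bs},\qquad
L\big(\psi^\bs(\bn)\big)=\bz^{\bn-\bs},\qquad
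L\big(\overline{\psi^\bs(\bn)}\big)=-\bz^{\bn-\bs},
\end{equation}
each formula being valid whenever its argument is nonzero.

\begin{prop}\label{prop:pair}
If $g$ satisfies \eqref{local} for $\bs=0$ and $\bs=\bt$, then $\sigma_0$ and $\sigma_\bt$
map each two-point subset $\{\bn,\bn'\}$ of $\cO\cap\supp(g)$ onto itself.
\end{prop}

\begin{proof}
The motion $\sigma_\bs$ carries $\{\bn,\bn'\}$ onto a translate
$\{\bn+\ba_\bs,\bn'+\ba_\bs\}$. A shift keeps the order of the two points. An inversion
reverses the order, but it also conjugates, which reverses the sign in \eqref{L}.
In either case \eqref{local} and \eqref{L} give
\begin{equation}\label{key}
L\!\left(\frac{g(\bn)}{g(\bn')}\right)
=(\bz^{\bn}-\bz^{\bn'})\,\bz^{-\bs}\,(\bz^{\ba_\bs}-1).
\end{equation}
The left side does not depend on $\bs$. Equating the right sides for $\bs=0,\bt$ and
cancelling $\bz^\bn-\bz^{\bn'}$, we get
\[
\bz^{\ba_0}+\bz^{-\bt}=1+\bz^{\ba_\bt-\bt}.
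\]
As $\bt\ne0$, the term $1$ must be $\bz^{\ba_0}$. Hence $\ba_0=0$, and then $\ba_\bt=0$.
\end{proof}

We can now state and prove the uniqueness theorem.

\begin{thm}\label{thm:u}
Suppose that neither $f^0$ nor $f^\bt$ is a line object and that
$\cO\cap\supp(f)\ne\emptyset$, as is the case under \eqref{overlap}.
With probability one the following hold.
\begin{itemize}
\item[(i)] If $f$ is rigid, then every array $g$ with the same data as $f$ equals
$e^{\im\theta}f$ for some $\theta\in\IR$.
\item[(ii)] Whether or not $f$ is rigid, this conclusion holds for every $g$ with the same
data and with $|\cO\cap\supp(g)|\ge3$.
\item[(iii)] If $f$ is not rigid, then some array with the same data is not a multiple
of $f$.
\end{itemize}
\end{thm}

\begin{proof}
Let $g$ have the same data as $f$. By Propositions \ref{prop:one} and \ref{prop:pair}, the
pair $(\sigma_0,\sigma_\bt)$ in \eqref{local} is admissible, with $h=|g|$. Both motions are
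therefore the identity, by rigidity in case (i) and by \eqref{three} in case (ii). So
$g=\alpha_\bs f$ on $\cM^\bs$, and any point of $\cO\cap\supp(f)$ gives
$\alpha_0=\alpha_\bt$. This proves (i) and (ii).

For the converse (iii), take an admissible pair other than $(\mathrm{id},\mathrm{id})$.
By (A1), $T_{\sigma_\bs}\psi^\bs$ is supported in $\cM^\bs$, and
$g_\bs:=(T_{\sigma_\bs}\psi^\bs)/\mu^\bs$ has modulus $h$ on $\cM^\bs$. If $\bn\ne\bn'$ lie
in $\cO\cap\supp(h)$, then by (A2) $\sigma_\bs$ fixes or exchanges them. Since $x/y$ and
$\bar y/\bar x$ have the same phase, in both cases $g_\bs(\bn)/g_\bs(\bn')$ has the phase
of $f(\bn)/f(\bn')$. It follows that $g_0=\alpha g_\bt$ on $\cO$ for some constant $\alpha$
of modulus one. Thus $g_0$ and $\alpha g_\bt$ are the parts of a single array $g$, which has
the same data as $f$.

Suppose that $g$ is a multiple of $f$, and choose $\bs$ with $\sigma_\bs\ne\mathrm{id}$. Then
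$T_{\sigma_\bs}\psi^\bs=c\,\psi^\bs$ with $c\ne0$. No nonzero shift preserves a finite
nonempty set, so $\sigma_\bs$ is an inversion. Applying $L$ gives
$\bz^{\bn}+\bz^{\sigma_\bs(\bn)}=-\bz^\bs L(c)$ for every $\bn\in\supp(f^\bs)$. The right
side does not depend on $\bn$, so $\supp(f^\bs)$ has at most two points. This is impossible,
because $f^\bs$ is not a line object.
\end{proof}

The passage to many windows is immediate. Let $\cT\subset\IZ^2$ be a finite set of positions,
and consider arrays on $\bigcup_{\bs\in\cT}\cM^\bs$. In the manner of \cite{FC}, form the
graph $\Gamma$ whose vertices are the nonzero parts, two parts being adjacent when their
supports meet. A \emph{rigid pair} consists of two adjacent parts that form a rigid two-part
object.

\begin{cor}\label{cor:u}
Suppose that no nonzero part of $f$ is a line object. Suppose also that every nonzero part
belongs to a rigid pair, or is joined to a member of a rigid pair by a chain of parts in which
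consecutive supports share at least three pixels. Then with probability one the data determine
$f$ up to one phase factor for each component of $\Gamma$. If $\Gamma$ is connected, the phase
factor is global.
\end{cor}

\begin{rmk}
For a nowhere vanishing object, Section \ref{sec:rigid} shows that it is enough for each
window to share two pixels with some other window. This is the overlap condition of
\cite[Corollary 2.4]{CF}. For a global phase factor it is $\Gamma$, and not just the union of
the windows, that must be connected: changing the phase of one component of $\Gamma$ never
changes the data.
\end{rmk}

\begin{proof}[Proof of Corollary \ref{cor:u}]
Let $g$ have the same data as $f$. If $f^\bs=0$, the pattern at $\bs$ vanishes, and so
$g^\bs=0$. If $f^\bs$ belongs to a rigid pair, then $g^\bs=e^{\im\theta_\bs}f^\bs$ by
Theorem \ref{thm:u}(i). Theorem \ref{thm:u}(ii) carries this relation along each chain, one
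part at a time, so it holds for every nonzero part. Adjacent parts have the same phase factor
because they share a nonzero pixel.
\end{proof}

\section{Conclusion and discussion}

We have shown that, for two overlapping parts that are not line objects, almost sure
uniqueness is equivalent to rigidity (Theorem \ref{thm:u}). The proof comes down to two
differentiations, \eqref{leibniz} and \eqref{key}.

Only the algebraic independence of the mask entries was used. The results therefore also hold
for correlated phases that have a joint density, since each of the countably many nonzero
polynomials over $K$ vanishes only on a null set of phases. Parts supported on a line, whose
$z$-transforms are in general reducible, lie outside the present argument, as they lie outside
that of \cite{CF}.

\appendix

\section{Shifted and twin images with a random mask}\label{sec:ex}

The two objects below satisfy \eqref{overlap}, and none of their parts is a line object, yet
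they are not determined by their data. In both examples $m=3$ and $\mu^0$ is a phase mask.

\begin{ex}[after {\cite[Example 4.2]{FC}}]\label{ex:shift}
Let $\bt=(2,0)$ and let $f$ be the indicator function of $\cO=\{2,3\}\times\{0,1,2,3\}$.
Move $\psi^0$ two columns to the left and $\psi^\bt$ two columns to the right. Both stay in
their windows and now vanish on $\cO$. Dividing by the masks gives an array $g$ with the same
data as $f$ and with support disjoint from that of $f$.
\end{ex}

\begin{ex}\label{ex:twin}
Let $\bt=(1,1)$, so that $\cO=\{1,2,3\}^2$, and let $f$ be the indicator function of
\[
\{(1,1),(2,2)\}\cup\{(0,3),(3,0)\}\cup\{(1,4),(4,1)\}.
\]
The three pairs lie in $\cO$, $\cM^0\setminus\cO$ and $\cM^\bt\setminus\cO$, respectively.
Each part has tight support, that is, it touches all four sides of its window. Put
$\alpha=\mu^0(1,1)\mu^0(2,2)$, and let $g$ agree with $f$ except that
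\[
g(0,3)=g(3,0)=\frac{\alpha}{\mu^0(0,3)\,\mu^0(3,0)}.
\]
Then $g^\bt=f^\bt$, and $\mu^0g=\alpha\,T_\sigma\psi^0$ for $\sigma(\bn)=(3,3)-\bn$. So $g$ has
the same data as $f$, and even the same modulus. Almost surely $g(0,3)\ne1$, and then $g$ is
not a multiple of $f$. In particular, the number three in Theorem \ref{thm:u}(ii) cannot be
lowered.
\end{ex}

The examples mark the two places where the argument of \cite{CF} is incomplete. First, comparing
phases on the overlap requires nonzero pixels of $g$, whereas \eqref{overlap} provides nonzero
pixels of $f$. Second, the factors $\alpha_\bs$ may depend on the mask, so they have to be
eliminated, as in the ratio \eqref{key}, before randomness can be used.

\begin{thebibliography}{99}

\bibitem{CF} P. Chen and A. Fannjiang,
``Coded aperture ptychography: uniqueness and reconstruction,''
\emph{Inverse Problems} \textbf{34} (2018), 025003; arXiv:1709.01984.

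\bibitem{F} A. Fannjiang,
``Absolute uniqueness of phase retrieval with random illumination,''
\emph{Inverse Problems} \textbf{28} (2012), 075008; arXiv:1110.5097.

\bibitem{FC} A. Fannjiang and P. Chen,
``Blind ptychography: uniqueness and ambiguities,''
\emph{Inverse Problems} \textbf{36} (2020), 045005; arXiv:1806.02674.

\bibitem{FS} A. Fannjiang and T. Strohmer,
``The numerics of phase retrieval,''
\emph{Acta Numerica} \textbf{29} (2020), 125--228.

\bibitem{Hayes} M. H. Hayes,
``The reconstruction of a multidimensional sequence from the phase or magnitude of its
Fourier transform,''
\emph{IEEE Trans. Acoust. Speech Signal Process.} \textbf{30} (1982), 140--154.

\bibitem{Hoppe} W. Hoppe,
``Beugung im inhomogenen Prim\"arstrahlwellenfeld. I,''
\emph{Acta Cryst. A} \textbf{25} (1969), 495--501.

\bibitem{Kleiman} S. L. Kleiman,
``Bertini and his two fundamental theorems,'' arXiv:alg-geom/9704018.

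\bibitem{Lang} S. Lang, \emph{Algebra}, revised 3rd ed., Springer, New York, 2002.

\bibitem{Ostrowski} A. M. Ostrowski,
``On multiplication and factorization of polynomials, I,''
\emph{Aequationes Math.} \textbf{13} (1975), 201--228.

\bibitem{Yu} J. Yu,
``Do most polynomials generate a prime ideal?''
\emph{J. Algebra} \textbf{459} (2016), 468--474; arXiv:1509.02050.

\end{thebibliography}

\end{document}
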